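\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bOm}{\mathbf{\Omega}}\newcommand{\bTh}{\mathbf{\Theta}}\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}\newcommand{\btau}{\boldsymbol{\tau}}
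\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Pt}{\mathcal{P}_{\mathrm{test}}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\spn}{span}
\newcommand{\later}{\begin{proof}Given in the appendix.\end{proof}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title{Random sketching for nonlinear model reduction.\\
Monotone equations with local nonlinearities\\ in one and two passes.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random sketching builds a quasi-optimal reduced model of a linear parameter-dependent equation from a few random projections of each snapshot. We determine how much of this survives for strongly monotone Lipschitz equations whose nonlinearity acts separately at each quadrature point. Sizes are quoted here up to logarithmic factors, for a fixed condition number, local dimension and number of affine terms.

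We first construct a data-oblivious linear sketch, of size $r/\eps^2$ per snapshot, from which the Galerkin projection of any such nonlinearity can be evaluated with accuracy $\eps$ on a ball of an $r$-dimensional space. In one pass it yields a solver and an error bound, with an additive error proportional to $\eps$ and to the strength of the nonlinearity. We then prove that this trade-off is optimal when the snapshots are prescribed and their right-hand sides arrive with them. In that setting, for every nonlinear scalar law of the class, a quasi-optimal one-pass method must retain on the order of $rn$ bits, where $n$ is the full dimension. Finally, we replace the additive error by the approximation error of the nonlinear flux, using sketches of size $r$ whatever the accuracy. This is possible with a second pass. It is also possible in one pass, at the price of a factor $\sqrt r$ in the error, if each half of the stream approximates the solution and its flux. Independently drawn snapshots have this property for most parameters whenever solution and flux are reducible.

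\medskip
\noindent\textit{Keywords---} model reduction, hyper-reduction, random sketching, subspace embedding, streaming, communication complexity
\end{abstract}

\section{Introduction}

A projection-based reduced model is built offline from $r$ solutions (snapshots) of dimension $n$, and is then solved online at a much smaller cost. For very large $n$, keeping the snapshots or moving them between machines can be the main expense. Balabanov and Nouy \cite{BN1,BN2} removed this expense for linear equations with affine parameter dependence. They replace each snapshot by a sketch made of $\mathcal{O}(r)$ random projections per affine term, and recover from the sketches a quasi-optimal solver and an error estimator. Each snapshot is read once, no two snapshots ever meet, and the size of the sketch depends on the target accuracy only through $r$. They expected the approach to carry over to many nonlinear problems.

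We answer this question for strongly monotone Lipschitz equations with a local nonlinearity, such as discretizations of quasilinear diffusion problems. The obstacle is that a random projection does not commute with the nonlinearity. The residual of a sum of two snapshots cannot be formed unless both are at hand, and such residuals need not lie in a low-dimensional space.

Nonlinear terms are usually treated by hyper-reduction \cite{EIM,DEIM,ECSW}, possibly with random sampling \cite{Saibaba}. These methods select their points from stored high-dimensional data. Recent work fits nonlinear models to streamed snapshots \cite{Koike}, or combines a one-pass basis construction with sketched assembly for Hamiltonian systems \cite{Herkert}. We know of no earlier quasi-optimality result for non-polynomial nonlinearities with memory polylogarithmic in $n$, and of no corresponding lower bound.

Our tools come from streaming algorithms. Nested subsampling combined with the recovery of large entries is due to Indyk and Woodruff \cite{IW}. The telescoping form that we use is that of Braverman and Ostrovsky \cite{BO}; see also precision sampling \cite{AKO}. Important rows of a matrix have been extracted from linear sketches in \cite{KLMMS,MRWZ,MO}. Embeddings for Lipschitz nonlinearities are known when the matrix is available and its rows can be sampled exactly \cite{Gajjar}. Rows recovered from a sketch are inexact, however, and inserting them into a nonlinear function creates a bias. Our analysis places every recovery error under an independent random sign, so that it contributes only variance. This is how we reach the size $r/\eps^2$, which to our knowledge is new.

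Section~\ref{contrib} lists the results and Section~\ref{setting} fixes the setting. Section~\ref{RS} constructs the sketches. Section~\ref{onepass} derives the one-pass reduced model and the matching lower bound. Section~\ref{quasi} removes the additive error, and Section~\ref{concl} concludes. All proofs are collected in the appendix. The paper contains no numerical experiments.

\subsection{Main contributions}\label{contrib}

In this summary the condition number, the local dimension, the number of affine terms and the probability of failure are fixed. Logarithmic factors are omitted, and $\lambda$ is the Lipschitz constant of the nonlinear part of the equation.

\subsubsection*{Nonlinear oblivious embeddings}
A linear sketch with $r/\eps^2$ rows, the size of a classical subspace embedding, determines the inner products and norms of $f(\bx)$ with accuracy $\eps\lambda$, for all $\bx$ in the unit ball of an $r$-dimensional space (Theorem~\ref{thm:emb}). The local Lipschitz map $f$ need not be known when the sketch is taken. It need not be smooth or affine in the parameter.

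\subsubsection*{Distributed computing and error estimation}
Suppose that each snapshot is reduced separately to $k\gtrsim r$ numbers. We obtain a reduced solution with error of order
\begin{equation}\label{eq:law}
\dist(\bu,U_r)+\lambda\sqrt{r/k}\;\|\bu\|_U,
\end{equation}
together with a computable error bound (Theorem~\ref{thm:one} and Proposition~\ref{prop:est}). For $\lambda=0$ this is the guarantee of \cite{BN1} for coercive problems.

\subsubsection*{Limits of a single pass}
The second term of \eqref{eq:law} cannot be improved by any one-pass algorithm that receives prescribed snapshots together with their right-hand sides (Theorem~\ref{thm:lower} and Remark~\ref{rem:sharp}). An obstruction of order $\sqrt{r/k}$ is present for every nonlinear scalar law of the class, however smooth. The linear theory therefore has no literal nonlinear extension.

\subsubsection*{Quasi-optimal models in streaming environments}
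With two passes, $r$ numbers per snapshot give a model that is quasi-optimal with respect to the best approximation of the solution and its flux (Theorem~\ref{thm:two}). The flux term cannot be dropped (Proposition~\ref{prop:flux}). The second pass may be replaced by new snapshots, with a loss of $\sqrt r$ (Theorem~\ref{thm:batch}). For independently drawn snapshots this gives a one-pass method that retains no high-dimensional vector and whose error, for most parameters, is controlled by that of proper orthogonal decomposition (POD); see Corollary~\ref{cor:iid}.

\section{Projection-based reduction of nonlinear equations}\label{setting}

Let $U:=\R^n$ and $X:=(\R^d)^s$. A vector $\bx\in X$ has blocks $x_i\in\R^d$, and the indices $i$ are called sites. The Euclidean norm is $\|\cdot\|$. Let $\bQ:U\to X$ be injective and put $\bR_U:=\bQ^\T\bQ$, as in \cite[Remark~2.7]{BN1}. We set $\|\bv\|_U:=\|\bQ\bv\|$ and $\|\by\|_{U'}:=\|\bR_U^{-1}\by\|_U$. Note that $\|\bQ^\T\bx\|_{U'}\le\|\bx\|$.

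\begin{definition}
A map $f:X\to X$ is \emph{local with constant $\lambda$} if $f(\bx)_i=f_i(x_i)$, where each $f_i:\R^d\to\R^d$ is $\lambda$-Lipschitz and $f_i(0)=0$.
\end{definition}

For $\mu\in\mathcal P$ we seek the solution $\bu(\mu)$ of
\begin{equation}\label{eq:pb}
F(\bu;\mu):=\bA(\mu)\bu+\bQ^\T f(\bQ\bu;\mu)=\bb(\mu).
\end{equation}
Here $\bA(\mu)$ and $\bb(\mu)$ have affine expansions with terms $\bA_1,\dots,\bA_{m_A}$ and $\bb_1,\dots,\bb_{m_b}$. The case $\bA=0$ is allowed. The map $f(\cdot\,;\mu)$ is local with constant $\lambda$, and its dependence on $\mu$ is arbitrary. Throughout the paper we assume, for all arguments and uniformly in $\mu$, that
\begin{equation}\label{eq:ass}
\begin{gathered}
\langle\bA\bv,\bv\rangle\ge\alpha_A\|\bv\|_U^2,\qquad
\|\bA\bv\|_{U'}\le(\beta-\lambda)\|\bv\|_U,\\
\langle f_i(x)-f_i(y),x-y\rangle\ge\alpha_f\|x-y\|^2,
\end{gathered}
\end{equation}
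where $|\alpha_f|\le\lambda$ and $\alpha:=\alpha_A+\alpha_f>0$. Then $F$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, so \eqref{eq:pb} is well posed. We write $\kappa:=\beta/\alpha$ and call $\bsig(\mu):=f(\bQ\bu(\mu);\mu)$ the flux.

\begin{remark}
For a finite element discretization of $-\nabla\cdot\mathsf a(\cdot,\nabla u;\mu)$ with quadrature points $p_i$ and weights $w_i>0$, take $(\bQ\bu)_i=\sqrt{w_i}\,\nabla u(p_i)$ and $f_i(x;\mu)=\sqrt{w_i}\,\mathsf a(p_i,x/\sqrt{w_i};\mu)$. The constants $\lambda$ and $\alpha_f$ are those of $\mathsf a$, on any mesh.
\end{remark}

\subsection{Galerkin projection}
Given snapshots $\bu_j=\bu(\mu^j)$ and fluxes $\bsig_j=\bsig(\mu^j)$, $1\le j\le r$, define
\[
U_r:=\spn\{\bu_j\},\qquad Z_r:=\bQ U_r+\spn\{\bsig_j\}.
\]
The Galerkin solution $\bu^*\in U_r$ makes $F(\bu^*)-\bb$ vanish on $U_r$. Strong monotonicity gives the standard bounds
\begin{equation}\label{eq:cea}
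\|\bu-\bu^*\|_U\le\kappa\dist(\bu,U_r),\qquad \max\{\|\bu\|_U,\|\bu^*\|_U\}\le\|\bb\|_{U'}/\alpha.
\end{equation}
We shall also use the joint approximation error
\begin{equation}\label{eq:er}
e_r(\mu):=\kappa\dist(\bu(\mu),U_r)+\alpha^{-1}\dist(\bsig(\mu),Z_r).
\end{equation}

\subsection{Computational environments}
The input is a sequence of \emph{items}: the pairs $(\bu_j,\bsig_j)$ and the vectors $\bb_i$. An algorithm may process the current item freely, using $\bQ$, $\bR_U^{-1}$ and the $\bA_i$. We count the data that it retains or transmits. Random bits are shared, can be accessed by index, and are not counted. Online, the algorithm receives $\mu$, may evaluate $f_i(\cdot\,;\mu)$ at sites of its choice, and returns the coefficients of a combination of the snapshots. It knows $\alpha$, $\beta$ and $\lambda$.

Guarantees are stated on a finite set $\Pt\subseteq\mathcal P$. This set and the snapshots are independent of the random bits, except in Remark~\ref{rem:greedy}. The letters $c$ and $C$ denote positive absolute constants, and $\tO$ hides a fixed power of $\log(2dsr\kappa/\eps)$.

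\section{Random sketching}\label{RS}

\subsection{Linear embeddings}
A matrix $\bOm$ is an $\eps$-embedding for a subspace $Y\subseteq X$ if
\[
|\langle\bOm\bx,\bOm\by\rangle-\langle\bx,\by\rangle|\le\eps\|\bx\|\|\by\|\qquad\text{for all }\bx,\by\in Y.
\]
For $\eps\le1/2$, a rescaled Rademacher matrix with at least $7.87\eps^{-2}(6.9\dim Y+\log(1/\delta))$ rows has this property with probability at least $1-\delta$ \cite[Proposition~3.7]{BN1}. From now on $\bOm$ is such a matrix, $\bTh:=\bOm\bQ$, and
\[
\langle\by,\bw\rangle^{\bTh}:=\langle\bTh\bR_U^{-1}\by,\bTh\bw\rangle,\qquad
\|\by\|^{\bTh}_{U'}:=\|\bTh\bR_U^{-1}\by\|.
\]
The \emph{$\bOm$-sketch} consists of the vectors $\bTh\bu_j$, $\bOm\bsig_j$, $\bTh\bR_U^{-1}\bQ^\T\bsig_j$, $\bTh\bR_U^{-1}\bA_i\bu_j$ and $\bTh\bR_U^{-1}\bb_i$. The space to be embedded is
\[
Y_r(\mu):=Z_r+\bQ\bR_U^{-1}\big(\bA(\mu)U_r+\bQ^\T Z_r+\spn\{\bb(\mu)\}\big),
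\]
which has dimension at most $4r+1$.

We also need a standard way of recovering large entries \cite{CCF,CM}.

\begin{lemma}\label{lem:rec}
Let $\zeta,\delta_0\in(0,1)$ and $L:=\lceil\log_2(2ds)\rceil$. There are an integer $K$ with $\zeta^{-2}\le K\le C\zeta^{-2}L\log(2ds/\delta_0)$, a random matrix $\bH$ with $2LK$ rows and entries in $\{0,\pm1\}$, and a decoder with the following properties. In time nearly linear in $LK$, the decoder maps $\bH\bx$ to a vector $\hat\bx$ with at most $K$ nonzero entries. For each $\bx\in X$, we have $\|\hat\bx-\bx\|_\infty\le\zeta\|\bx\|$ with probability at least $1-\delta_0$.
\end{lemma}
\later

\subsection{Nonlinear data-oblivious embeddings}
Let $\xi_{\ell,i}$, for $0\le\ell<J$ and $1\le i\le s$, be independent random signs. Put
\[
S_0:=\{1,\dots,s\},\qquad S_{\ell+1}:=\{i\in S_\ell:\xi_{\ell,i}=-1\},
\]
and let $\bD_\ell$ set to zero the blocks outside $S_\ell$. We have $2^\ell1_{i\in S_\ell}-2^{\ell+1}1_{i\in S_{\ell+1}}=\xi_{\ell,i}2^\ell1_{i\in S_\ell}$. Hence, if $S_J=\emptyset$, any numbers $h_i$ satisfy
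\begin{equation}\label{eq:tel}
\sum_{i=1}^sh_i=\sum_{\ell<J}2^\ell\sum_{i\in S_\ell}\xi_{\ell,i}h_i.
\end{equation}

Let $\bH_\ell$ be matrices from Lemma~\ref{lem:rec}. Let $\bG_\ell$ be CountSketch matrices with $K$ rows, in which each column has one random sign in a uniformly random row. All these choices are independent. The \emph{elementary sketch} of $\bx$ is $(\bH_\ell\bD_\ell\bx,\bG_\ell\bD_\ell\bx)_{\ell<J}$. For $\eps,p_0\in(0,1)$ its parameters are
\[
J:=\lceil\log_2(5s/p_0)\rceil,\qquad\theta:=\frac{\eps}{8\sqrt J},\qquad
\zeta:=\theta\sqrt{\frac{p_0}{5d}},\qquad\delta_0:=\frac{p_0}{5J}.
\]
Let $\hat\bx_\ell$ be the vector decoded from $\bH_\ell\bD_\ell\bx$, and let $f$ be local with constant $1$. We estimate $\langle f(\bx),\by\rangle$ by
\begin{equation}\label{eq:Lam}
\Lambda(\bx,\by):=\sum_{\ell<J}2^\ell\langle\bG_\ell\bz_\ell,\bG_\ell\bD_\ell\by\rangle,
\qquad z_{\ell,i}:=1_{i\in S_\ell}\,\xi_{\ell,i}\,f_i(\hat x_{\ell,i}),
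\end{equation}
which is linear in $\by$. Given $R\ge\max\{\|\bx\|,\|\by\|\}$, we estimate $\|f(\bx)-\by\|$ by
\begin{equation}\label{eq:Gam}
\Gamma(\bx,\by):=\Big(\sum_{\ell<J}2^\ell\sum_{i\in S_\ell}\xi_{\ell,i}\hat\rho_{\ell,i}^{\,2}\Big)_+^{1/2},
\qquad\hat\rho_{\ell,i}:=\big(\|f_i(\hat x_{\ell,i})-\hat y_{\ell,i}\|-t_\ell\big)_+,
\end{equation}
where $t_\ell:=2^{1-\ell/2}\theta R$. Since $f_i(0)=0$, at most $2K$ sites contribute at each level.

\begin{proposition}\label{prop:elem}
To each $\bx\in X$ corresponds an event $E(\bx)$ such that, for all $\bx,\by\in X$, we have $\mathbb P(E(\bx)\cap E(\by))\ge1-p_0$ and
\begin{align}
\E\big[1_{E(\bx)}\,(\Lambda(\bx,\by)-\langle f(\bx),\by\rangle)^2\big]&\le\eps^2\|\bx\|^2\|\by\|^2,\label{eq:m1}\\
\E\big[1_{E(\bx)\cap E(\by)}\,(\Gamma(\bx,\by)-\|f(\bx)-\by\|)^2\big]&\le\eps^2R^2.\label{eq:m2}
\end{align}
\end{proposition}
\later

These estimators have heavy tails. We therefore combine independent copies by robust mean estimation, using the following special case of \cite[Theorem~1.4 and Proposition~1.5]{DKP}.

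\begin{lemma}[Diakonikolas, Kane and Pensia]\label{lem:dkp}
There are absolute constants $c_0\in(0,1)$ and $C_0$, and a polynomial-time algorithm, with the following property. Draw $q\ge C_0(r\log(2r)+\log(1/\delta))$ independent samples from a distribution on $\R^r$ with covariance at most $t^2\bI$, and alter at most $c_0q$ of them arbitrarily. With probability at least $1-\delta$, the algorithm maps the altered list to a point within $C_0t$ of the mean of the distribution.
\end{lemma}

\begin{theorem}[nonlinear oblivious embedding]\label{thm:emb}
For $\eps,\delta\in(0,1)$ and $r\ge1$ there is a random matrix $\bPsi$, with entries in $\{0,\pm1\}$ and
\[
k=\tO\big(d\,\eps^{-2}(r+\log(1/\delta))\big)
\]
rows, with the following property. Fix a local map $f$ with constant $\lambda$, a radius $R$, and matrices $\bV,\bW$ of spectral norm at most $2$, each with at most $r$ columns in $X$. From $\bPsi\bV$ and $\bPsi\bW$ one can evaluate functions $\widehat N$ and $\widehat\Gamma$ such that, with probability at least $1-\delta$,
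\begin{equation}\label{eq:emb}
\big\|\widehat N(\ba)-\bW^\T f(\bV\ba)\big\|\le\eps\lambda R,\qquad
\big|\widehat\Gamma(\ba,\bc)-\|f(\bV\ba)-\bW\bc\|\big|\le\eps\lambda R
\end{equation}
for all $\|\ba\|\le R$ and $\|\bc\|\le\lambda R$ simultaneously. One evaluation takes time polynomial in $k$ and at most $k$ calls to the functions $f_i$.
\end{theorem}
\later

\subsection{Selecting sites from a sketch}
For weights $\omega_i\ge0$ let $\langle\bx,\by\rangle_\omega:=\sum_i\omega_i\langle x_i,y_i\rangle$, with seminorm $\|\cdot\|_\omega$. We call $\omega$ an $\eps$-embedding for $Y$ if $\bx\mapsto(\sqrt{\omega_i}x_i)_i$ is one. The next statement is a variant of the leverage score sampling in \cite{KLMMS,MO}. It finds the sites, but not the values of the vectors at those sites.

\begin{proposition}\label{prop:sites}
For $\eps\in(0,1)$ there is a random matrix $\bPsi'$ with $\tO(dr/\eps^2)$ rows and the following property. Fix $\bZ$ with at most $r$ columns in $X$ and $\frac12\bI\preceq\bZ^\T\bZ\preceq2\bI$. From $\bPsi'\bZ$ one can compute, in time polynomial in its size, weights supported on $\tO(dr/\eps^2)$ sites. They satisfy $\E\,\omega_i\le1$ for every $i$, and form an $\eps$-embedding for the range of $\bZ$ with probability at least $0.9$.
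\end{proposition}
\later

\section{Nonlinear embeddings for projection-based reduction}\label{onepass}

In this section we retain the $\bOm$-sketch and the vectors $\bPsi\bQ\bu_j$ and $\bPsi\bsig_j$, with $\bPsi$ independent of $\bOm$. The items can be processed in any order, or on machines that do not communicate with each other.

\subsection{Galerkin projection}
Let $\bU$ and $\bZ$ be basis matrices of $U_r$ and $Z_r$ such that $\bTh\bU$ and $\bOm\bZ$ have orthonormal columns. They are never formed, and their sketches are obtained by linearity. For a given $\mu$, set $R:=4\|\bb\|^{\bTh}_{U'}/\alpha$. Theorem~\ref{thm:emb} provides $\widehat N_U$ for $(\bV,\bW)=(\bQ\bU,\bQ\bU)$, and $\widehat N_Z,\widehat\Gamma_Z$ for $(\bV,\bW)=(\bQ\bU,\bZ)$. Starting from $\ba_0=0$, we run the damped fixed-point iteration of Zarantonello,
\begin{equation}\label{eq:iter}
\ba_{t+1}:=\Pi\Big(\ba_t-\frac{\alpha}{3\beta^2}\widehat\Phi(\ba_t)\Big),\qquad
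\widehat\Phi(\ba):=(\bTh\bU)^\T\bTh\bR_U^{-1}(\bA\bU\ba-\bb)+\widehat N_U(\ba),
\end{equation}
where $\Pi$ is the projection onto the ball $\|\ba\|\le R/2$.

\begin{theorem}[one pass]\label{thm:one}
Let $0<\eps\le1/(8\kappa)$ and $\delta\in(0,1)$. It suffices to retain
\[
\tO\big((d+m_A)\,\eps^{-2}\,(r+\log(\#\Pt/\delta))\big)
\]
numbers per item to ensure that, with probability at least $1-\delta$, for all $\mu\in\Pt$ and $t\ge0$,
\begin{equation}\label{eq:one}
\|\bu(\mu)-\bU\ba_t\|_U\le C\kappa\dist(\bu(\mu),U_r)
+C\Big(\frac{\eps\lambda}{\alpha}+e^{-t/(16\kappa^2)}\Big)\frac{\|\bb(\mu)\|_{U'}}{\alpha}.
\end{equation}
\end{theorem}
\later

No approximability of the flux is assumed in this theorem.

\subsection{Error estimation}
The dual norm of the residual is not a local quantity. We split it with an auxiliary flux, as in constitutive relation error estimators \cite{LL}. For $\|\ba\|\le R/2$, put $\bc:=\widehat N_Z(\ba)$ and
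\[
\Delta(\ba;\mu):=\frac1\alpha\Big(2\|\bb-\bA\bU\ba-\bQ^\T\bZ\bc\|^{\bTh}_{U'}+\widehat\Gamma_Z(\ba,\bc)+\eps\lambda R\Big).
\]

\begin{proposition}\label{prop:est}
The event of Theorem~\ref{thm:one} can be chosen so that, on it, for all $\mu\in\Pt$ and $\|\ba\|\le R/2$,
\[
\|\bu-\bU\ba\|_U\le\Delta(\ba;\mu)\le
C\Big(\kappa\|\bu-\bU\ba\|_U+\frac{\dist(\bsig,Z_r)}{\alpha}+\frac{\eps\lambda\|\bb\|_{U'}}{\alpha^2}\Big).
\]
\end{proposition}
\later

\begin{remark}\label{rem:greedy}
The size is additive in $r$ and $\log(1/\delta)$. Suppose that the snapshots are chosen among $m$ candidates by a rule that looks at the sketch, such as a greedy algorithm. A union bound as in \cite[Proposition~5.1]{BN1} then replaces $\delta$ by $\delta m^{-r}$, which costs only a factor $\log m$.
\end{remark}

\subsection{A lower bound for every nonlinear law}
Let $\varphi:\R\to\R$ be strongly monotone and Lipschitz, with $\varphi(0)=0$. Take $\bQ=\bI$ and $d=1$, and consider
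\begin{equation}\label{eq:bar}
\varphi(u_i)=b_i(\mu),\quad1\le i\le n,\qquad\bb(\mu)=\sum_{j=1}^r\mu_j\bb_j,\quad\mu\in\{0,1\}^r.
\end{equation}
This is a discretized nonlinear bar clamped at one end, written in terms of its strains. The $j$-th snapshot is the solution with right-hand side $\bb_j$, and the two vectors arrive together. Call an algorithm \emph{$\eta$-accurate} if, for each input and each $\mu$ with $\bu(\mu)\in U_r$, its error is at most $\eta\|\bu(\mu)\|_U$ with probability at least $2/3$. For \eqref{eq:bar} such parameters also have $e_r(\mu)=0$. An algorithm that is quasi-optimal with respect to $\dist(\bu,U_r)$, or even $e_r$, is thus $0$-accurate.

Suppose that $\varphi$ is not linear. Then $g:=\varphi^{-1}$ is continuous and not linear, hence not additive. Choose $t_1,t_2$ such that
\[
\gamma:=g(t_1+t_2)-g(t_1)-g(t_2)\ne0,\qquad\text{and put}\quad
\nu:=\frac{|\gamma|}{\max\{|g(t_1)|,|g(t_2)|,|g(t_1+t_2)|\}}.
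\]

\begin{theorem}\label{thm:lower}
Let $r$ be even, $2\le r\le n$, and $0\le\eta\le\nu/13$. Every $\eta$-accurate randomized one-pass algorithm for \eqref{eq:bar} retains, in the worst case, at least
\[
c\,\min\{rn,\ \nu^2r^2/\eta^2\}
\]
bits. For $\eta=0$ the bound is $c\,rn$.
\end{theorem}
\later

\begin{remark}[sharpness]\label{rem:sharp}
Let $\varphi(t)=t+\lambda|t|$ with $0<\lambda\le1/2$, so that $\kappa\le3$. The choice $t_1=1$, $t_2=-1$ gives $\nu=2\lambda/(1+\lambda)\ge\lambda$. For $\lambda\sqrt{r/n}\le\eta\le\lambda/13$, the lower bound is therefore $c\lambda^2r^2/\eta^2$ bits. Theorem~\ref{thm:one} with $\bA=\bI$ and $\eps=c\eta/\lambda$ retains $\tO(\lambda^2r^2/\eta^2)$ numbers. On the inputs used for the lower bound, each of them is an integer of modulus at most $n$ times a known constant. So the two bounds match up to logarithmic factors.
\end{remark}

\section{Quasi-optimal reduced models}\label{quasi}

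In the proof of Theorem~\ref{thm:lower}, late snapshots reveal which entries of the early ones should have been kept. We now use a first group of snapshots to find the relevant sites, and then record exact values there.

\subsection{Sampled Galerkin projection}
Let $U_*\subseteq U$ and $Z_*\subseteq X$ be subspaces, and let $\bQ_*:U_*\to Z_*$ be linear. Define $\btau(\bv)$ as the orthogonal projection of $f(\bQ_*\bv)$ onto $Z_*$ with respect to $\langle\cdot,\cdot\rangle_\omega$. We seek $\bu_r\in U_*$ such that
\begin{equation}\label{eq:gappy}
\langle\bA\bu_r+\bQ^\T\btau(\bu_r)-\bb,\bw\rangle^{\bTh}=0\qquad\text{for all }\bw\in U_*.
\end{equation}
This combines the sketched projection of \cite{BN1} with weighted least squares \cite{CoMi}. The idea of including the reduced gradients in the flux space to obtain a well-posed model is due to Hern\'andez et al.\ \cite{Hern}.

\begin{proposition}\label{prop:gappy}
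Let $\eps\le1/(24\kappa)$. Suppose that $\|\bQ_*\bv-\bQ\bv\|\le\eps\|\bv\|_U$ on $U_*$, that $\omega$ is an $\eps$-embedding for $Z_*$, and that $\bOm$ is an $\eps$-embedding for $\bQ U_*+\bQ\bR_U^{-1}(\bA U_*+\bQ^\T Z_*+\spn\{\bb\})$. Then the operator in \eqref{eq:gappy} is $\alpha/2$-strongly monotone and $3\beta$-Lipschitz on $U_*$. Its unique zero satisfies, for all $\bv\in U_*$ and $\bz\in Z_*$,
\begin{equation}\label{eq:gerr}
\|\bu-\bu_r\|_U\le C\kappa\|\bu-\bv\|_U+\frac C\alpha\big(\|\bsig-\bz\|+\|f(\bQ_*\bv)-\bz\|_\omega\big).
\end{equation}
\end{proposition}
\later

A damped fixed-point iteration therefore solves \eqref{eq:gappy} at a linear rate. It evaluates $f$ only on the support of $\omega$.

\subsection{Two passes}
The first pass computes the $\bOm$-sketch and the vectors $\bPsi'\bQ\bu_j$ and $\bPsi'\bsig_j$. Proposition~\ref{prop:sites} then gives weights for $Z_r$. The second pass records $\bQ\bu_j$ and $\bsig_j$ on the support of the weights. On distributed machines this pass is one broadcast of a list of sites, followed by one reply. Online, we solve \eqref{eq:gappy} with $(U_*,Z_*,\bQ_*)=(U_r,Z_r,\bQ)$.

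To reduce the probability of failure, we use an odd number of independent weight vectors in parallel. Among the resulting solutions we return the one whose median distance to all of them, in the norm $\|\bTh\cdot\|$, is smallest.

\begin{theorem}[two passes]\label{thm:two}
Let $\delta\in(0,1)$. Retaining
\begin{equation}\label{eq:size2}
\tO\big((d^2+m_A)\,\kappa^2\,r\,\log(2\#\Pt/\delta)\big)
\end{equation}
numbers per item, this method satisfies $\|\bu(\mu)-\bu_r(\mu)\|_U\le Ce_r(\mu)$ for all $\mu\in\Pt$, with probability at least $1-\delta$. The logarithms hidden in \eqref{eq:size2} involve only $dsr\kappa$.
\end{theorem}
\later

The flux term in $e_r$ cannot be removed by a bounded number of further passes.

\begin{proposition}\label{prop:flux}
Let $0<\lambda\le1/2$ and $0<\eta\le c\lambda$. There is a family of problems \eqref{eq:pb}, with $d=2$, $\kappa\le3$ and three snapshots that arrive with their right-hand sides, on which every $\eta$-accurate $P$-pass algorithm retains at least $c\lambda^2/(P\eta^2)$ bits.
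\end{proposition}
\later

\subsection{One pass over a redundant stream}
Now let the stream contain two consecutive batches of $r$ snapshots, each read once. Denote their spaces by $U^{(1)},Z^{(1)}$ and $U^{(2)},Z^{(2)}$, and their errors \eqref{eq:er} by $e_r^{(1)}$ and $e_r^{(2)}$. We take the $\bOm$-sketch of all items, compute the weights from the first batch, and record the second batch on their support.

The weights need not embed $Z^{(2)}$, so we keep only the part of this space that is nearly contained in $Z^{(1)}$. Put
\[
\eps_0:=\frac1{168\kappa},\qquad\vartheta:=\frac{\eps_0}{13\sqrt r}.
\]
The following three steps use the norm $\|\bOm\cdot\|$ on $X$ and $\|\bTh\cdot\|$ on $U$. They need only the sketch.
\begin{enumerate}
\item Diagonalize the quadratic form $\dist(\bz,Z^{(1)})^2$ on $Z^{(2)}$. Let $Z_*$ be spanned by the eigenvectors with eigenvalue at most $\vartheta^2$.
\item For $\bv\in U^{(2)}$, let $\bQ_*\bv$ be the orthogonal projection of $\bQ\bv$ onto $Z_*$.
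\item Diagonalize $\dist(\bQ\bv,Z_*)^2$ on $U^{(2)}$. Let $U_*$ be spanned by the eigenvectors with eigenvalue at most $\eps_0^2$.
\end{enumerate}
Online, we solve \eqref{eq:gappy} for each weight vector and select one solution as before.

\begin{theorem}[one pass, two batches]\label{thm:batch}
Retaining \eqref{eq:size2} numbers per item, this method satisfies, with probability at least $1-\delta$,
\[
\|\bu(\mu)-\bu_r(\mu)\|_U\le C\kappa^2\sqrt r\,\big(e_r^{(1)}(\mu)+e_r^{(2)}(\mu)\big)\qquad\text{for all }\mu\in\Pt.
\]
\end{theorem}
\later

Let $\mu$ be random, and assume that $\bw(\mu):=(\kappa\bQ\bu(\mu),\alpha^{-1}\bsig(\mu))\in X\times X$ is square integrable. Its POD error with $p\ge1$ modes is
\[
D_p:=\inf_{\dim V\le p}\big(\E\dist(\bw(\mu),V)^2\big)^{1/2}.
\]
It is at most the Kolmogorov $p$-width of $\{\bw(\mu):\mu\in\mathcal P\}$.

\begin{corollary}\label{cor:iid}
Let $\mu^1,\dots,\mu^{2r}$ and $\mu$ be independent and identically distributed, and let $r\ge4p/\delta$. With probability at least $1-3\delta$ over the snapshots, the sketch and $\mu$, the method of Theorem~\ref{thm:batch} with $\#\Pt=1$ satisfies
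\[
\|\bu(\mu)-\bu_r(\mu)\|_U\le C\kappa^2\sqrt{r/\delta}\;D_p.
\]
\end{corollary}
\later

\section{Conclusions and future work}\label{concl}
For strongly monotone equations with a local Lipschitz nonlinearity, a reduced model can be built from sketches whose size is polylogarithmic in the full dimension. If prescribed snapshots are read once, the nonlinearity costs an additive error of order $\lambda\sqrt{r/k}$, and this is sharp up to logarithms. A second pass, or redundancy in the stream, replaces that error by the approximation error of the flux. The size of the sketch then no longer involves the accuracy, as in the linear case.

Several limitations remain. The constants and logarithmic factors have not been optimized and are large. The lower bounds concern algorithms that learn the right-hand sides from the stream and cannot request other snapshots. The a posteriori bound of Proposition~\ref{prop:est} keeps its additive term, and the results of Section~\ref{quasi} are a priori only. We do not know whether the factor $\sqrt r$ in Theorem~\ref{thm:batch} is necessary. Nonlinearities that are not globally Lipschitz, and equations that are not monotone, are left open.

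\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Label the $ds$ scalar entries by strings of $L$ bits, and let $B:=\lceil40L/\zeta^2\rceil$. In one repetition, each entry receives an independent random sign and an independent uniform bucket among $B$. For each bucket, bit position and bit value, we measure the signed sum of the entries in that bucket whose label has that value at that position.

Fix an entry $x_e$. Call noise the contribution of the other entries to each of the $2L$ measurements of its bucket. The expected sum of the squared noises is at most $L\|\bx\|^2/B$. By Markov's inequality, with probability at least $0.9$ all of them have modulus at most $\zeta\|\bx\|/2$. We then call the repetition good for $e$.

In a good repetition, the sum of the two measurements for the first bit, multiplied by the sign given to $e$, is within $\zeta\|\bx\|$ of $x_e$. If moreover $|x_e|>\zeta\|\bx\|$, then choosing at each position the bit with the larger measurement in modulus spells the label of $e$.

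Take an odd number $T=\mathcal O(\log(2ds/\delta_0))$ of repetitions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta_0$ every entry has a majority of good repetitions. The decoder lists the at most $K:=BT$ valid labels spelled by the buckets. It assigns to each the median of its $T$ estimates, and sets the other entries to zero. Listed entries have error at most $\zeta\|\bx\|$, and unlisted entries have modulus at most $\zeta\|\bx\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elem}]
Let $\mathcal F_\ell$ be generated by $\bH_0,\dots,\bH_{J-1}$ and by the $\xi_{\ell',i}$ and $\bG_{\ell'}$ with $\ell'<\ell$. Let $E_\ell(\bx)\in\mathcal F_\ell$ be the event
\[
2^\ell\|\bD_\ell\bx\|^2\le(5/p_0)\|\bx\|^2\quad\text{and}\quad\|\hat\bx_\ell-\bD_\ell\bx\|_\infty\le\zeta\|\bD_\ell\bx\|,
\]
and put $E(\bx):=\{S_J=\emptyset\}\cap\bigcap_{\ell<J}E_\ell(\bx)$. The sequence $2^\ell\|\bD_\ell\bx\|^2$ is a nonnegative martingale with mean $\|\bx\|^2$. By Doob's inequality, the first condition fails at some level with probability at most $p_0/5$. The second fails at some level with probability at most $J\delta_0=p_0/5$, because $\bH_\ell$ is independent of $\bD_\ell$. Also $\mathbb P(S_J\ne\emptyset)\le s2^{-J}\le p_0/5$. Hence $\mathbb P(E(\bx)\cap E(\by))\ge1-p_0$.

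On $E_\ell(\bx)$, the sparsity of $\hat\bx_\ell$ gives $\|\hat\bx_\ell\|\le(1+\zeta\sqrt K)\|\bD_\ell\bx\|\le2\zeta\sqrt K\|\bD_\ell\bx\|$. Therefore
\begin{equation}\label{eq:onE}
\|\hat x_{\ell,i}-x_i\|\le2^{-\ell/2}\theta\|\bx\|\quad(i\in S_\ell),\qquad
2^\ell\|\hat\bx_\ell\|^2\le4K\theta^2\|\bx\|^2.
\end{equation}

\emph{Inner products.} By \eqref{eq:tel}, on $E(\bx)$ we have $\Lambda(\bx,\by)-\langle f(\bx),\by\rangle=\sum_\ell1_{E_\ell(\bx)}(I_\ell+I'_\ell)$, where
\[
I_\ell:=2^\ell\sum_{i\in S_\ell}\xi_{\ell,i}\langle f_i(\hat x_{\ell,i})-f_i(x_i),y_i\rangle,\qquad
I'_\ell:=2^\ell\langle(\bG_\ell^\T\bG_\ell-\bI)\bz_\ell,\bD_\ell\by\rangle.
\]
The variable $I_\ell$ is centered given $\mathcal F_\ell$. The variable $I_\ell'$ is centered given $\mathcal F_\ell$ and the signs of level $\ell$. For fixed $\bz$ and $\by$, expanding the square shows that $\langle\bG_\ell\bz,\bG_\ell\by\rangle$ has variance at most $2\|\bz\|^2\|\by\|^2/K$. Since $\|\bz_\ell\|\le\|\hat\bx_\ell\|$, \eqref{eq:onE} gives on $E_\ell(\bx)$
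\[
\E[I_\ell^2\mid\mathcal F_\ell]\le\theta^2\|\bx\|^2\,2^\ell\|\bD_\ell\by\|^2,\qquad
\E[(I'_\ell)^2\mid\mathcal F_\ell]\le8\theta^2\|\bx\|^2\,2^\ell\|\bD_\ell\by\|^2.
\]
All the terms are orthogonal, and $\E\,2^\ell\|\bD_\ell\by\|^2=\|\by\|^2$. The sum thus has second moment at most $9J\theta^2\|\bx\|^2\|\by\|^2$, which proves \eqref{eq:m1}.

\emph{Norms.} Put $\rho_i:=\|f_i(x_i)-y_i\|$ and $\rho^2:=\sum_i\rho_i^2$. On $E_\ell(\bx)\cap E_\ell(\by)$, \eqref{eq:onE} gives $\rho_i-2t_\ell\le\hat\rho_{\ell,i}\le\rho_i$ for $i\in S_\ell$. Hence $0\le\rho_i^2-\hat\rho_{\ell,i}^{\,2}\le4t_\ell\rho_i$. Let $\Sigma$ be the double sum in \eqref{eq:Gam}. By \eqref{eq:tel}, on $E(\bx)\cap E(\by)$,
\[
\Sigma-\rho^2=\sum_{\ell<J}1_{E_\ell(\bx)\cap E_\ell(\by)}\,2^\ell\sum_{i\in S_\ell}\xi_{\ell,i}(\hat\rho_{\ell,i}^{\,2}-\rho_i^2).
\]
The right-hand side is a sum of martingale differences. Its second moment is at most
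\[
\sum_{\ell<J}16\,t_\ell^2\,2^\ell\rho^2=64J\theta^2R^2\rho^2=\eps^2R^2\rho^2.
\]
If $\rho>0$, then $|\sqrt{\Sigma_+}-\rho|\le|\Sigma-\rho^2|/\rho$, and \eqref{eq:m2} follows. If $\rho=0$, then $\Sigma=0$ on the event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emb}]
The case $\lambda=0$ is trivial. Dividing $f$ and $\bc$ by $\lambda$, we may assume $\lambda=1$. Let $\bPsi$ stack $q$ independent elementary sketches with $p_0:=c_0/2$ and accuracy $\eps_1:=\eps/(4C_0+8)$. Each has $\tO(d/\eps^2)$ rows.

Fix $\ba$ with $\|\ba\|\le R$, and put $\bx:=\bV\ba$ and $\bg:=\bW^\T f(\bx)$. Let $\bg_j$ list the values $\Lambda(\bx,\bw)$ given by the $j$-th copy for the columns $\bw$ of $\bW$. Let $\bg_j'$ equal $\bg_j$ on the event $E(\bx)$ of that copy, and $\bg$ otherwise. By \eqref{eq:m1} and the linearity of $\Lambda$ in $\by$,
\[
\E\langle\bg_j'-\bg,\bc\rangle^2\le(4\eps_1R)^2\|\bc\|^2\qquad\text{for all }\bc.
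\]
So the $\bg'_j$ are independent and identically distributed, with covariance at most $(4\eps_1R)^2\bI$ and mean within $4\eps_1R$ of $\bg$. By Hoeffding's inequality, more than $c_0q$ of them differ from the $\bg_j$ with probability at most $e^{-c_0^2q/2}$.

Let $q\ge C(r\log(2r)+\log(2/\delta_1))$. Then Lemma~\ref{lem:dkp} turns the $\bg_j$ into a vector within $4(C_0+1)\eps_1R$ of $\bg$, with probability at least $1-\delta_1$. For fixed $(\ba,\bc)$, the same argument in dimension one applies to the values $\Gamma(\bV\ba,\bW\bc)$, using \eqref{eq:m2} with radius $2R$. It estimates $\|f(\bV\ba)-\bW\bc\|$ with at least the same accuracy.

To define $\widehat N$ and $\widehat\Gamma$, first round each coordinate of the arguments toward zero to a multiple of $\eps_1R/\sqrt r$, and then apply these estimators. The rounded arguments stay in their balls, and each target quantity changes by at most $4\eps_1R$. There are at most $M:=(1+2\sqrt r/\eps_1)^{2r}$ rounded pairs. A union bound with $\delta_1:=\delta/(2M)$ proves \eqref{eq:emb}, with $q=\mathcal O(r\log(2r/\eps)+\log(1/\delta))$.
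\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sites}]
In this proof take
\[
J:=\lceil\log_2(50s)\rceil,\quad m:=\lceil\log_2(50sJ)\rceil,\quad
\theta:=\frac{\eps^2}{8J^2\log(100rJ)},\quad\zeta^2:=\frac{\theta}{4000\,dr},
\]
and $\delta_0:=1/(50Jm)$. Let $\bPsi'$ stack the matrices $\bH_\ell\bD_\ell$. Draw $m$ independent standard Gaussian vectors $\bg$, and decode $\bD_\ell\bZ\bg$ for each of them. Let $L_\ell$ be the set of sites of $S_\ell$ where one of the decoded vectors is nonzero. Set $\omega_i:=2^\ell$ if $\ell$ is the first level with $i\in L_\ell$, and $\omega_i:=0$ if there is none. The support has at most $JmK=\tO(dr/\eps^2)$ sites.

\emph{Heavy sites are listed.} Let $\bZ_i$ be the block row of $\bZ$ at site $i$. Call $i\in S_\ell$ heavy at level $\ell$ if $2^\ell\|\bZ_i\|_F^2>\theta$. By Doob's inequality, with probability at least $0.98$ we have $2^\ell\|\bD_\ell\bZ\|_F^2\le100r$ for all $\ell$. Condition on signs for which this holds.

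At a heavy site, some fixed entry of $2^{\ell/2}\bD_\ell\bZ\bg$ has square larger than $\theta/(4d)$ with probability at least $0.6$. Also $2^\ell\|\bD_\ell\bZ\bg\|^2\le1000r$ with probability at least $0.9$. So with probability at least $1/2$ this entry exceeds $\zeta$ times the norm of the vector, and a successful decoding then lists the site. The probability that some heavy site has no such $\bg$ is at most $sJ2^{-m}\le0.02$. The probability that some decoding fails is at most $0.02$. Thus all heavy sites are listed with probability at least $0.94$.

\emph{A martingale.} Let $\mathcal F_\ell$ be generated by all the matrices $\bH$, the Gaussian vectors, and the signs of the levels below $\ell$. The set $S'_\ell:=S_\ell\setminus(L_0\cup\dots\cup L_\ell)$ is $\mathcal F_\ell$-measurable. Start from $\omega_{0,i}=1$. Put $\omega_{\ell+1,i}:=(1-\xi_{\ell,i})\omega_{\ell,i}$ for $i\in S_\ell'$, and $\omega_{\ell+1,i}:=\omega_{\ell,i}$ otherwise. These are nonnegative martingales, and $\omega_{\ell,i}=2^\ell$ on $S'_\ell$. We have $\omega_i\le\omega_{J,i}$, so $\E\,\omega_i\le1$. Equality $\omega_i=\omega_{J,i}$ holds when $S_J=\emptyset$, which has probability at least $0.98$.

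Let $\bP_i:=(\bZ^\T\bZ)^{-1/2}\bZ_i^\T\bZ_i(\bZ^\T\bZ)^{-1/2}$ and $\bM_\ell:=\sum_i\omega_{\ell,i}\bP_i$. Then $\bM_0=\bI$ and
\[
\bM_{\ell+1}-\bM_\ell=-\sum_{i\in S_\ell'}\xi_{\ell,i}2^\ell\bP_i.
\]
Consider the $\mathcal F_\ell$-measurable event that $S'_\ell$ contains no heavy site and $\|\bM_\ell\|\le2$. On it, $\sum_{i\in S'_\ell}(2^\ell\bP_i)^2\preceq2\theta\bM_\ell\preceq4\theta\bI$.

A Rademacher series of symmetric matrices of order at most $r$, whose squares sum to at most $v\bI$, has norm larger than $t$ with probability at most $2re^{-t^2/(2v)}$ \cite[Theorem~4.1]{Tropp}. On the above event, the increment therefore exceeds $\eps/J$ in norm with conditional probability at most $0.02/J$. By induction on $\ell$, outside an event of total probability $0.1$ we have $\|\bM_\ell-\bI\|\le\ell\eps/J$ for all $\ell\le J$, and $S_J=\emptyset$. This is the embedding property.
\end{proof}

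\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose $\bOm$ so that, with probability at least $1-\delta/2$, it is an $\eps$-embedding for every $Y_r(\mu)$ with $\mu\in\Pt$. Condition on such an $\bOm$. The Gram matrices of $\bQ\bU$ and $\bZ$ have eigenvalues in $[(1+\eps)^{-1},(1-\eps)^{-1}]\subset[\frac34,\frac32]$. Moreover $3\|\bb\|_{U'}\le\alpha R\le5\|\bb\|_{U'}$. For each $\mu$, apply Theorem~\ref{thm:emb} to the two pairs of matrices, with $2r$ columns and failure probability $\delta/(4\#\Pt)$. This gives the stated size. We work on the event where all these applications succeed, and fix $\mu$.

Let $\Phi(\ba):=\bU^\T(F(\bU\ba)-\bb)$ and $\bu^*=\bU\ba^*$. Then $\Phi(\ba^*)=0$, and $\|\ba^*\|\le R/2$ by \eqref{eq:cea}. The map $\Phi$ is $\frac34\alpha$-strongly monotone and $\frac32\beta$-Lipschitz. With $h:=\alpha/(3\beta^2)$, expanding the square gives
\[
\|\ba-h\Phi(\ba)-\ba^*\|\le\Big(1-\frac1{4\kappa^2}\Big)^{1/2}\|\ba-\ba^*\|\le\Big(1-\frac1{8\kappa^2}\Big)\|\ba-\ba^*\|.
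\]
We have $\bA\bU\ba-\bb=\bA(\bU\ba-\bu)-\bQ^\T\bsig$ and $\|\bsig\|\le\lambda\|\bu\|_U$. The two embedding properties and \eqref{eq:cea} therefore give, for $\|\ba\|\le R/2$,
\[
\|\widehat\Phi(\ba)-\Phi(\ba)\|
\le\sqrt{3/2}\;\eps\big(\beta\|\bU\ba-\bu\|_U+\lambda\|\bu\|_U\big)+\eps\lambda R
\le\tfrac32\eps\beta\|\ba-\ba^*\|+\Xi,
\]
where $\Xi:=C\eps\big(\beta\kappa\dist(\bu,U_r)+\lambda\|\bb\|_{U'}/\alpha\big)$.

Now $\frac32h\eps\beta=\eps/(2\kappa)\le1/(16\kappa^2)$, and $\Pi$ is nonexpansive and fixes $\ba^*$. Hence
\[
\|\ba_{t+1}-\ba^*\|\le\Big(1-\frac1{16\kappa^2}\Big)\|\ba_t-\ba^*\|+h\Xi,
\]
and so $\|\ba_t-\ba^*\|\le e^{-t/(16\kappa^2)}R/2+16\Xi/(3\alpha)$. Together with \eqref{eq:cea} and $\eps\kappa\le1/8$, this proves \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Use the event of the previous proof. Put $\bv:=\bU\ba$, $\by:=f(\bQ\bv)$ and $\btau:=\bZ\bc$. We have $\|\bc\|\le\frac34\lambda R+\eps\lambda R\le\lambda R$, so \eqref{eq:emb} applies to $(\ba,\bc)$. By strong monotonicity,
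\[
\alpha\|\bu-\bv\|_U\le\|\bb-F(\bv)\|_{U'}\le\|\bb-\bA\bv-\bQ^\T\btau\|_{U'}+\|\by-\btau\|\le\alpha\Delta(\ba;\mu).
\]

For the upper bound, let $\bP$ be the orthogonal projection onto $Z_r$. Since $\|\bZ\bZ^\T-\bP\|\le2\eps$, \eqref{eq:emb} gives $\|\btau-\bP\by\|\le C\eps\lambda R$. Consequently
\begin{align*}
\|\by-\btau\|&\le\dist(\bsig,Z_r)+\lambda\|\bu-\bv\|_U+C\eps\lambda R,\\
\|\bb-\bA\bv-\bQ^\T\btau\|_{U'}&\le\beta\|\bu-\bv\|_U+\|\by-\btau\|.
\end{align*}
Insert these bounds into the definition of $\Delta$, using the two embedding properties once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We encode an indexing problem \cite{KNR}. Let $r=2h$ and
\[
M:=\big\lfloor\min\{n/r,\ \nu^2/(160\eta^2)\}\big\rfloor\ge1.
\]
Use $hM$ coordinates $i$, split into $h$ groups of size $M$, and a twin coordinate $i'$ for each of them. All other coordinates are zero. Let $(B_{ij})$ be a uniformly random $hM\times h$ matrix of bits.

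For $j\le h$, let $\bb_j$ have the entry $t_1B_{ij}$ at both $i$ and $i'$. Then $\bu_j$ has the entry $g(t_1)B_{ij}$ there. For $l\le h$, choose $i_l$ uniformly in the $l$-th group, independently of everything else. Put $\bb_{h+l}:=t_2\be_{i_l}$, so that $\bu_{h+l}=g(t_2)\be_{i_l}$. Note that $g(t_2)\ne0$, because $\gamma\ne0$.

Query the right-hand side $\bb_j+\sum_l\bb_{h+l}$, where $j\le h$. Its solution is
\[
\bu=\bu_j+\sum_{l=1}^ha^*_{h+l}\bu_{h+l}\in U_r,\qquad a^*_{h+l}=1+\frac{\gamma B_{i_lj}}{g(t_2)}.
\]
Each entry of $\bu$ has modulus at most $|\gamma|/\nu$, so $\|\bu\|^2\le2hM\gamma^2/\nu^2$.

Let $\ba$ be the returned coefficients and $\by$ the error vector. The first $h$ snapshots agree on twin coordinates. Hence $y_{i_l}-y_{i_l'}=g(t_2)(a_{h+l}-a^*_{h+l})$. When the algorithm succeeds,
\[
\sum_lg(t_2)^2(a_{h+l}-a_{h+l}^*)^2\le2\|\by\|^2\le4\eta^2hM\gamma^2/\nu^2\le h\gamma^2/40.
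\]
Guess $B_{i_lj}$ as the bit nearest to $g(t_2)(a_{h+l}-1)/\gamma$. Each wrong guess contributes at least $\gamma^2/4$ to the left-hand side, so at most $h/10$ guesses are wrong. The expected fraction of wrong guesses is thus at most $\frac13+\frac23\cdot\frac1{10}=0.4$.

Let $\mathcal S$ be the state of the algorithm after the first $h$ snapshots, and $\mathcal R$ its random bits. From $(\mathcal S,\mathcal R)$ one can guess any $B_{ij}$: take $i_l=i$ in the group of $i$, draw the other $i_l$ at random, and finish the run. The error probability, averaged over $(i,j)$, is at most $0.4$. Let $H$ denote entropy in bits and $H_2$ the binary entropy function. Subadditivity, Fano's inequality and the concavity of $H_2$ give $H(B\mid\mathcal S,\mathcal R)\le h^2M\,H_2(0.4)$. Since $B$ is independent of $\mathcal R$,
\[
H(\mathcal S\mid\mathcal R)\ge(1-H_2(0.4))h^2M\ge0.029\,h^2M.
\]
This is the claimed bound, because $\lfloor x\rfloor\ge x/2$ for $x\ge1$.
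\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gappy}]
For $\bv,\bv'\in U_*$ put $\be:=\bv-\bv'$ and $\by:=\btau(\bv)-\btau(\bv')$. The hypotheses give
\[
\big|\|\bQ_*\be\|_\omega^2-\|\be\|_U^2\big|\le4\eps\|\be\|_U^2.
\]
By locality, $\|\by\|_\omega\le\lambda\|\bQ_*\be\|_\omega$. Hence $\|\by\|\le2\lambda\|\be\|_U$ and $\|\bA\be+\bQ^\T\by\|_{U'}\le2\beta\|\be\|_U$. With the embedding property of $\bOm$, this gives the Lipschitz bound.

Since $\bQ_*\be\in Z_*$, the definition of $\btau$ and the sitewise inequality in \eqref{eq:ass} give
\begin{align*}
\langle\by,\bQ\be\rangle&\ge\langle\by,\bQ_*\be\rangle_\omega-5\eps\lambda\|\be\|_U^2\\
&=\langle f(\bQ_*\bv)-f(\bQ_*\bv'),\bQ_*\be\rangle_\omega-5\eps\lambda\|\be\|_U^2
\ \ge\ (\alpha_f-9\eps\lambda)\|\be\|_U^2.
\end{align*}
Therefore $\langle\bA\be+\bQ^\T\by,\be\rangle^{\bTh}\ge(\alpha-11\eps\beta)\|\be\|_U^2\ge\frac\alpha2\|\be\|_U^2$. In particular \eqref{eq:gappy} has a unique solution.

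Taking $\bv'=\bu_r$ and using \eqref{eq:pb}, we get
\[
\tfrac\alpha2\|\bv-\bu_r\|_U\le(1+\eps)\|\bA(\bv-\bu)+\bQ^\T(\btau(\bv)-\bsig)\|_{U'}.
\]
Finally,
\[
\|\btau(\bv)-\bz\|\le2\|\btau(\bv)-\bz\|_\omega\le2\|f(\bQ_*\bv)-\bz\|_\omega,
\]
and \eqref{eq:gerr} follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\eps:=1/(24\kappa)$. Choose $\bOm$ so that, with probability at least $1-\delta/2$, it is an $\eps$-embedding for every $Y_r(\mu)$ with $\mu\in\Pt$, and condition on it. Apply Proposition~\ref{prop:sites}, with $2r$ columns, to the basis $\bZ$ of Section~\ref{onepass}.

Fix $\mu$, and let $\bv$ and $\bz$ be the best approximations of $\bu$ in $U_r$ and of $\bsig$ in $Z_r$. Since $\E\,\omega_i\le1$, Markov's inequality shows that, with probability at least $0.95$,
\begin{equation}\label{eq:markov}
\|f(\bQ_*\bv)-\bz\|_\omega\le\sqrt{20}\,\big(\lambda\|\bQ_*\bv-\bQ\bu\|+\|\bsig-\bz\|\big).
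\end{equation}
By Proposition~\ref{prop:gappy}, one weight vector thus gives a solution within $D:=Ce_r(\mu)$ of $\bu$ with probability at least $0.8$. Call such a candidate good. When a sampled problem is not well posed, its candidate may be any element of $U_*$.

Take $q=\mathcal O(\log(2\#\Pt/\delta))$ independent weight vectors, with $q$ odd. By Hoeffding's inequality, with probability at least $1-\delta/2$ a strict majority of the candidates is good for every $\mu\in\Pt$. A good candidate then has median sketched distance at most $2D\sqrt{1+\eps}$, and so does the selected one. Two strict majorities intersect, so the selected candidate is within this sketched distance of a good one. Its error is therefore at most $4D$.

Each weight vector needs $\tO(d\kappa^2r)$ rows in the first pass, and as many sites in the second. Each site costs $2d$ numbers per snapshot. Adding the $\bOm$-sketch gives \eqref{eq:size2}.
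\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flux}]
Let $s:=\lfloor\lambda^2/(2\eta^2)\rfloor$. For $\bu=(\bz,t)\in\R^s\times\R$, put
\[
(\bQ\bu)_i:=(z_i,t),\qquad\bA:=\bR_U,\qquad f_i(z,t):=(0,\lambda|z|).
\]
Then $F(\bz,t)=(\bz,\ st+\lambda\sum_i|z_i|)$, with $\alpha=1-\lambda$ and $\beta=1+\lambda$. For $\bx,\by\in\{\pm1\}^s$, the snapshots are $\bu_1=(\bx,0)$, $\bu_2=(\by,0)$ and $\bu_3=(0,1)$, with $\bb_j:=F(\bu_j)$.

The solution with right-hand side $\bb_1+\bb_2$ is $\bu=\bu_1+\bu_2+t\bu_3$, where $t=2\lambda\,\mathrm{Ham}(\bx,\by)/s$ and $\mathrm{Ham}$ is the Hamming distance. We have $\|\bu\|_U^2\le5s$. An $\eta$-accurate answer therefore satisfies $|a_3-t|\le\sqrt5\,\eta<2\lambda/\sqrt s$. It distinguishes $\mathrm{Ham}(\bx,\by)\le s/2-\sqrt s$ from $\mathrm{Ham}(\bx,\by)\ge s/2+\sqrt s$.

Two parties holding $\bx$ and $\by$ need $\Omega(s)$ bits of communication to do this with probability $2/3$, even with shared randomness and any number of rounds \cite{CR}. They can simulate $P$ passes by sending the state of the algorithm at most $2P$ times.
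\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $\eps:=7\eps_0=1/(24\kappa)$. Condition on $\bOm$ being an $\eps$-embedding, for each $\mu\in\Pt$, for the sum of $Z^{(1)}$ and the space $Y_r(\mu)$ of the second batch. This sum has dimension at most $6r+1$. Then $U_*$, $Z_*$ and $\bQ_*$ are fixed. Passing from sketched to true norms gives
\[
\dist(\bz,Z^{(1)})\le2\vartheta\|\bz\|\quad(\bz\in Z_*),\qquad
\|\bQ_*\bv-\bQ\bv\|\le2\eps_0\|\bv\|_U\quad(\bv\in U_*).
\]

\emph{The weights embed $Z_*$.} By Proposition~\ref{prop:sites} with accuracy $\eps_0$, they are an $\eps_0$-embedding for $Z^{(1)}$ with probability at least $0.9$. Let $\bP$ be the orthogonal projection onto $Z^{(1)}$, and let $(\bz_l)$ be an orthonormal basis of $Z_*$. Since $\dim Z_*\le2r$,
\[
\E\sum_l\|(\bI-\bP)\bz_l\|_\omega^2\le8r\vartheta^2.
\]
With probability at least $0.95$, the sum is at most $160r\vartheta^2\le\eps_0^2$. On both events, every $\bz\in Z_*$ satisfies
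\[
\big|\|\bz\|_\omega-\|\bz\|\big|\le\big|\|\bP\bz\|_\omega-\|\bP\bz\|\big|+\|(\bI-\bP)\bz\|_\omega+\|(\bI-\bP)\bz\|\le3\eps_0\|\bz\|.
\]
Hence $|\|\bz\|_\omega^2-\|\bz\|^2|\le7\eps_0\|\bz\|^2$. The norm of a symmetric bilinear form is attained on the diagonal, so $\omega$ is an $\eps$-embedding for $Z_*$.

\emph{The truncated spaces still approximate.} We use the following fact. If a positive semidefinite form $\mathsf q$ is diagonalized, then the distance from a vector $\bx$ to the span of the eigenvectors with eigenvalue at most $t^2$ is at most $\mathsf q(\bx)^{1/2}/t$.

Let $\by\in X$, and let $\by_1,\by_2$ be its best approximations in $Z^{(1)}$ and $Z^{(2)}$. The sketched distance from $\by_2$ to $Z^{(1)}$ is at most $2\|\by_2-\by_1\|$. Applying the fact to $\by_2$ gives
\begin{equation}\label{eq:inter}
\dist(\by,Z_*)\le\frac C\vartheta\big(\dist(\by,Z^{(1)})+\dist(\by,Z^{(2)})\big).
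\end{equation}
Let $\bz$ be the best approximation of $\bsig$ in $Z_*$. Its error is bounded by \eqref{eq:inter}.

Put $D_u:=\dist(\bu,U^{(1)})+\dist(\bu,U^{(2)})$, and let $\bv_2$ be the best approximation of $\bu$ in $U^{(2)}$. By \eqref{eq:inter} with $\by=\bQ\bu$, we have $\dist(\bQ\bv_2,Z_*)\le CD_u/\vartheta$. A second use of the fact gives $\bv\in U_*$ with $\|\bu-\bv\|_U\le CD_u/(\eps_0\vartheta)$. Moreover,
\[
\|\bQ_*\bv-\bQ\bv\|\le2\dist(\bQ\bv,Z_*)\le CD_u/(\eps_0\vartheta).
\]

The vectors $\bv$ and $\bz$ do not depend on the weights, so \eqref{eq:markov} holds with probability at least $0.95$. Since $(\eps_0\vartheta)^{-1}=C\kappa^2\sqrt r$, Proposition~\ref{prop:gappy} gives the claimed error bound for one weight vector with probability at least $0.8$. The selection step and the count of retained numbers are as in the proof of Theorem~\ref{thm:two}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
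We use a leave-one-out argument for leverage scores, as in \cite{CLMMPS}. Let $\bw_1,\dots,\bw_r$ be the values of $\bw$ on one batch, and put $\bw_{r+1}:=\bw(\mu)$. Fix $D>D_p$ and set
\[
\gamma:=\frac{(r+1)D^2}p,\qquad\bM:=\sum_{j\le r+1}\bw_j\bw_j^\T,\qquad l_j:=\bw_j^\T(\bM+\gamma\bI)^{-1}\bw_j.
\]
For every subspace $V$ of dimension at most $p$,
\[
\sum_jl_j=\operatorname{tr}\bM(\bM+\gamma\bI)^{-1}\le p+\gamma^{-1}\sum_j\dist(\bw_j,V)^2.
\]
By exchangeability, $\E\,l_{r+1}\le2p/(r+1)$. So, with probability at least $1-\delta$, we have $l_{r+1}\le2p/((r+1)\delta)\le1/2$. In that case the Sherman--Morrison formula gives
\[
\min_{\ba}\Big(\Big\|\bw_{r+1}-\sum_{j\le r}a_j\bw_j\Big\|^2+\gamma\|\ba\|^2\Big)=\frac{\gamma\,l_{r+1}}{1-l_{r+1}}\le\frac{4D^2}\delta.
\]
The error \eqref{eq:er} of this batch is then at most $(8/\delta)^{1/2}D$. Letting $D$ decrease to $D_p$, it is at most $(8/\delta)^{1/2}D_p$ with probability at least $1-\delta$. Apply this to both batches. Then apply Theorem~\ref{thm:batch} with $\Pt=\{\mu\}$, conditionally on all the parameters.
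\end{proof}

\end{document}
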